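\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{example}{\sc Example}
\newtheorem{remark}{\sc Remark}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The dual characterization of random utility models:\\ a counterexample, a short proof for two goods,\\ and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider stochastic demand on finitely many linear budgets, with no mass on their intersections. Koida and Shirai (2024) state that a demand system $\pi$ is consistent with a random utility model if and only if $\Xi\pi\geq\one$, where $\Xi$ has one row for each subfamily of two or more budgets. This statement is false, so it has no proof at full strength. It fails with three goods and three budgets, at the prices of one of their own examples. When the price vectors span at most two dimensions, in particular with two goods or two budgets, one shortest-path argument proves both the statement and their stronger formula for the maximal weight on rational types. For arbitrary prices, both become true once subfamilies are replaced by monotone set functions. With three goods and many budgets, systems satisfying $\Xi\pi\geq\one$ can have arbitrarily small rational weight, and deciding which of them are rationalizable is NP-hard.
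\end{abstract}

\section{Introduction}

Kitamura and Stoye (2018) (henceforth KS), building on McFadden and Richter (1990), describe the stochastic demand systems generated by random utility models (RUMs) as a polytope. Its vertices are the choice patterns that obey the strong axiom of revealed preference (SARP). Koida and Shirai (2024) propose a description of the same polytope by inequalities: in every subfamily of budgets, the choices lying above all the other budgets of the subfamily must have total probability at least one. Their Theorem 1 states that this condition, written $\Xi\pi\geq\one$, is necessary and sufficient. Their Theorem 2 states that the smallest of these totals, capped at one, is the largest share of the population that can be rational.

The aim of this paper was a simpler proof of their Theorem 1. That aim cannot be met in full, because \emph{the condition is not sufficient}. Take three budgets, each with one region below both of the others and one region above both. On each budget, put probability $1/2$ on each of these regions. Every subfamily passes the test. But a rational consumer makes at most one of the three low choices, while the population makes $3/2$ of them on average.

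I prove three results instead. Theorem \ref{scope} determines the numbers of goods and budgets for which the statement always holds: one of the two must be at most two. Its positive part also gives the formula for the rational share, and uses no Chv\'atal closures, exchange arguments or duality theorem. Theorem \ref{cap} is a corrected characterization for any numbers of goods and budgets, still in terms of undominated patches. Theorem \ref{hard} shows that with three goods the original test can be far from exact, and that no exact test has efficiently checkable violations unless $\mathrm{NP}=\mathrm{coNP}$.

Several earlier works are close to these results. For two goods, Hoderlein and Stoye (2015) already characterize rationalizability, by a construction that keeps consumers in the same order on all budget lines. So the two-good test itself is not new. What is offered here is a direct proof that also covers non-rationalizable systems and gives their rational share. Its device, slicing shortest-path distances into level sets, is classical (Robacker, 1956; Fulkerson, 1968). As Stoye (2019) records, KS computed a half-space description for three budgets, and I claim no novelty for the inequality that the counterexample violates. I know of no earlier mention of its conflict with Koida and Shirai's theorem.

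Chang, Saito and Zhu (2026a), extending Fiorini (2004), represent rationalizable demand by flows on the lattice of subfamilies of budgets. Theorem \ref{cap} can be read as a dual form of their representation, and its proof uses dynamic programming over subsets in the manner of Held and Karp (1962). The computational difficulty of RUM tests is well recognized (Smeulders, Cherchye and De Rock, 2021; Chang, Saito and Zhu, 2026b), and Boodaghians and Vetta (2015) prove hardness with three goods for a deterministic measure of rationality. Theorem \ref{hard} locates the difficulty among three-good systems that already pass the test.

Section 2 gives the setting. Section 3 states Theorem \ref{scope}, presents examples, including the counterexample, and proves the theorem. Section 4 does the same for the corrected characterization. Section 5 concludes, and the Appendix contains the construction behind Theorem \ref{hard}.

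\section{Rationalizability of stochastic demand}

There are $n\geq2$ goods and $J\geq 2$ budgets $B_j=\{y\in\R^n_+:p_j\cdot y=1\}$, $j\in[J]=\{1,\dots,J\}$, with distinct price vectors $p_j\in\R^n_{++}$. A bundle $y$ is \emph{below} $B_k$ if $p_k\cdot y<1$ and \emph{above} $B_k$ if $p_k\cdot y>1$. For $d\in\R^n_+\setminus\{0\}$, the point of $B_j$ on the ray through $d$ is $d/(p_j\cdot d)$, and
\begin{equation}\label{ray}
\text{this point is below (above) } B_k\iff p_k\cdot d<(>)\ p_j\cdot d .
\end{equation}

A \emph{stochastic demand system} specifies a distribution on each budget. It is \emph{rationalizable} if these are the distributions of the optimal choices under a single distribution of increasing utility functions. Like Koida and Shirai, I assume throughout that intersections of budgets have probability zero.

Remove the intersections, and group the remaining points of each budget according to which other budgets they lie below. The groups are the \emph{patches}. Write $j(x)$ for the index of the budget containing patch $x$, and $\pi_x$ for the probability of $x$. A demand system is referred to by its vector $\pi=(\pi_x)$.

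A \emph{behavioral type} $a$ is a set consisting of one patch from each budget, identified with its indicator vector. Write $x\succ^R x'$ if $x'$ lies below $B_{j(x)}$. A type is \emph{rationalizable} if it obeys SARP, meaning that $\succ^R$ has no cycle on it. Let $\cA^*$ be the set of such types. It is nonempty: by \eqref{ray}, the choices along any ray that avoids the intersections form one.

The following is Theorem 3.1 of KS. It is the only result from revealed preference theory used below.

\setcounter{theorem}{-1}
\begin{theorem}\label{ks}
A stochastic demand system is rationalizable if and only if $\pi$ is a convex combination of elements of $\cA^*$.
\end{theorem}

The \emph{maximal weight on rational types} is
\begin{equation}\label{rho}
\rho(\pi)=\max\Big\{\sum_{a\in\cA^*}\tau_a:\ \tau\geq0,\ \sum_{a\in\cA^*}\tau_a a\leq\pi\Big\}.
\end{equation}
For feasible $\tau$, the remainder $\pi-\sum\tau_aa$ is nonnegative and has mass $1-\sum\tau_a$ on every budget. It is therefore a nonnegative combination of types, as one sees by choosing independently across budgets. So $\rho(\pi)$ is the largest weight on $\cA^*$ in a representation of $\pi$ as a mixture of types, which is the quantity that Koida and Shirai study. By Theorem \ref{ks}, $\pi$ is rationalizable exactly when $\rho(\pi)=1$.

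\section{The scope of the characterization}

\subsection{Characterization by subfamilies of budgets}

Let $\emptyset\neq\cJ\subset[J]$. Following Koida and Shirai, call a patch $x$ \emph{undominated in} $\cJ$ if $j(x)\in\cJ$ and $x$ lies above $B_k$ for every other $k\in\cJ$. Let $U(\cJ)$ be the set of these patches, and let $\xi^\cJ$ be its indicator vector. The matrix $\Xi$ has the rows $\xi^\cJ$ with $|\cJ|\geq2$. Put
\[
m(\pi)=\min_{\emptyset\neq\cJ\subset[J]}\xi^\cJ\cdot\pi .
\]
A singleton $\cJ$ gives the value $1$, so $\Xi\pi\geq\one$ is equivalent to $m(\pi)=1$. The two theorems of Koida and Shirai assert that, for all budgets and all $\pi$,
\begin{gather}
\pi\text{ is rationalizable}\iff\Xi\pi\geq\one,\tag{C1}\label{C1}\\
\rho(\pi)=m(\pi).\tag{C2}\label{C2}
\end{gather}
Note that \eqref{C2} implies \eqref{C1}.

The deterministic fact behind these assertions is correct. I need it for arbitrary sets of patches.\footnote{When $X$ is a type, the equivalence of (i) and (ii) is Lemma 1 of Koida and Shirai (2024). The listings in (iii) are the paths in the network of Chang, Saito and Zhu (2026a).}

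\begin{lemma}\label{peel}
For a set $X$ of patches, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ contains a rationalizable type.
\item[(ii)] $X$ meets $U(\cJ)$ for every nonempty $\cJ\subset[J]$.
\item[(iii)] The budgets can be listed as $j_1,\dots,j_J$ so that, for each $i$, $X$ contains a patch $x_i$ of $B_{j_i}$ that is undominated in $\{j_i,\dots,j_J\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (i). Among the patches that the type selects from the budgets in $\cJ$, one is $\succ^R$-maximal, and it belongs to $U(\cJ)$. This gives (ii). Assume (ii). Pick $x_1\in X\cap U([J])$, delete its budget $j_1$, pick $x_2\in X\cap U([J]\setminus\{j_1\})$, and continue. This gives (iii). Under (iii), $x_h\succ^Rx_i$ forces $h<i$, so $\{x_1,\dots,x_J\}$ is a rationalizable type.
\end{proof}

In particular, $\xi^\cJ\cdot a\geq1$ for all $a\in\cA^*$. Multiplying the constraint in \eqref{rho} by $\xi^\cJ$ gives
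\begin{equation}\label{weak}
\rho(\pi)\leq m(\pi).
\end{equation}
Thus $\Xi\pi\geq\one$ is always necessary. Whether it is sufficient depends on the prices.

\begin{theorem}\label{scope}
\begin{itemize}
\item[]
\item[(a)] If $p_1,\dots,p_J$ span a space of dimension at most two, then \eqref{C1} and \eqref{C2} hold for every $\pi$.
\item[(b)] If a strictly positive bundle lies on exactly three budgets, and their price vectors are linearly independent, then some $\pi$ has $\Xi\pi\geq\one$ and $\rho(\pi)\leq3/4$. Both \eqref{C1} and \eqref{C2} fail for this $\pi$.
\end{itemize}
Consequently, each of \eqref{C1} and \eqref{C2} holds for all demand systems on all families of $J$ budgets in $n$ goods if and only if $\min\{n,J\}\leq2$.
\end{theorem}

\subsection{Numerical examples}

The first example refutes \eqref{C1} directly from the definition of a RUM. The second previews the proof of part (a).

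\begin{example}\label{counter}
Take the prices of Example 4 in Koida and Shirai, which is Example 3.2 in KS:
\[
p_1=(\tfrac12,\tfrac14,\tfrac14),\qquad p_2=(\tfrac14,\tfrac12,\tfrac14),\qquad p_3=(\tfrac14,\tfrac14,\tfrac12).
\]
On $B_j$, put probability $1/2$ on each of the bundles $y_j^-$ and $y_j^+$ given by
\[
\begin{array}{c|ccc}
 & j=1&j=2&j=3\\ \hline
y_j^-&(2,0,0)&(0,2,0)&(0,0,2)\\
y_j^+&(0,2,2)&(2,0,2)&(2,2,0)
\end{array}
\]
We have $p_j\cdot y_j^\pm=1$. For $k\neq j$, we have $p_k\cdot y_j^-=1/2$ and $p_k\cdot y_j^+=3/2$. So $y_j^-$ is below both other budgets and $y_j^+$ is above both. Hence $\xi^\cJ\cdot\pi=|\cJ|/2$ whenever $|\cJ|\geq2$. In Koida and Shirai's ordering of patches and rows,
\[
\pi=(\tfrac12,0,0,\tfrac12;\ \tfrac12,0,0,\tfrac12;\ \tfrac12,0,0,\tfrac12)^t,\qquad
\Xi\pi=(\tfrac32,1,1,1)^t\geq\one .
\]

Let $x_j^-$ be the patch containing $y_j^-$. If a consumer with increasing utility $u$ chose $y\in x_j^-$ and $y'\in x_k^-$ with $j\neq k$, then $u(y)>u(y')>u(y)$. So every RUM satisfies
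\begin{equation}\label{clique}
\pi_{x_1^-}+\pi_{x_2^-}+\pi_{x_3^-}\leq1 .
\end{equation}
Here the left side is $3/2$, and $\pi$ is not rationalizable.

The failure does not depend on atoms, zero probabilities or binding inequalities. Give the four patches of each budget the probabilities $(\frac25,\frac1{20},\frac1{20},\frac12)$, spread uniformly within patches. Then $\Xi\pi=(\frac32,\frac{11}{10},\frac{11}{10},\frac{11}{10})^t$, while the left side of \eqref{clique} is $6/5$.
\end{example}

\begin{remark}
The example locates the gap in the original proof. That proof examines only Chv\'atal cuts formed from the rows of $\Xi$, and sets aside the nonnegativity and adding-up constraints. In Example \ref{counter}, half the sum of the three pairwise inequalities has right side $3/2$. Its coefficient on a patch is $0$, $1/2$ or $1$ according as the patch is above none, one or both of the other budgets. Adding half of the nonnegativity constraint for each patch of the middle kind makes all coefficients integers. Rounding then shows that the patches other than $x_1^-,x_2^-,x_3^-$ must have total mass at least $2$. This cut is \eqref{clique}.
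\end{remark}

\begin{example}
In the two-good Example 3 of Koida and Shirai, each of three budgets has three patches. Write $ji$ for the $i$th patch of $B_j$. Then
\begin{align*}
U(\{1,2,3\})&=\{11,22,33\},& U(\{1,2\})&=\{11,22,23\},\\
U(\{2,3\})&=\{21,22,33\},& U(\{1,3\})&=\{11,12,32,33\}.
\end{align*}
The proof below gives each patch $x$ an interval $I_x$ of length $\pi_x$. In units of $1/10$, these are
\[
\begin{array}{c|ccccccccc}
x&11&12&13&21&22&23&31&32&33\\ \hline
\pi_x&1&8&1&4&2&4&1&8&1\\
I_x&[0,1)&[1,9)&[9,10)&[0,4)&[1,3)&[3,7)&[0,1)&[1,9)&[3,4)
\end{array}
\]
The intervals of every $U(\cJ)$ cover $[0,4)$. The patches whose intervals contain $[0,1)$, $[1,3)$ and $[3,4)$ include the rationalizable types $\{11,21,31\}$, $\{12,22,32\}$ and $\{12,23,33\}$, respectively. These types receive total weight $4/10=m(\pi)$.
\end{example}

\subsection{Shortest paths and the proof of Theorem \ref{scope}}

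With two goods, $U(\cJ)$ is the outer boundary of a union of budget sets, and so is a path from one axis to the other. Thus $m(\pi)$ is the length of a shortest path, with length measured by $\pi$. Distances along such paths supply the intervals $I_x$.

\subsubsection*{Proof of part (a)}

\emph{The sets $U(\cJ)$ as paths.} Choose $r\in\R^n$, not proportional to $p_1$, such that $p_j=\alpha_jp_1+\beta_jr$ for all $j$. The ratio $t(y)=(r\cdot y)/(p_1\cdot y)$ is constant on rays, so it ranges over the same interval $[t_0,t_1]$, with $t_0<t_1$, on every budget. The affine functions $f_j(t)=\alpha_j+\beta_jt$ are distinct, and for $y\in B_j$,
\[
p_k\cdot y-1=(p_1\cdot y)\big(f_k(t(y))-f_j(t(y))\big).
\]
The patches of $B_j$ therefore correspond to the segments into which the other graphs cut the graph of $f_j$ over $[t_0,t_1]$. Under this correspondence, $U(\cJ)$ consists of the segments that make up the graph of $\min_{j\in\cJ}f_j$.

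A \emph{path} is a left-to-right sequence of segments that starts over $t_0$, in which each segment begins where the previous one ends and the slopes never increase. It is \emph{complete} if it ends over $t_1$. A minimum of affine functions is concave, and a concave piecewise affine function is the minimum of the affine functions that extend its pieces. Hence the complete paths are exactly the sets $U(\cJ)$.

\medskip\noindent
\emph{The intervals.} Let $\delta(x)$ be the least total probability of the segments preceding $x$ on a path that ends with $x$, and put
\[
I_x=[\delta(x),\,\delta(x)+\pi_x).
\]
If no path ends with $x$, put $I_x=\emptyset$. Along any complete path $x_1,\dots,x_l$,
\[
\delta(x_1)=0,\qquad \delta(x_{i+1})\leq\delta(x_i)+\pi_{x_i},\qquad m(\pi)\leq\delta(x_l)+\pi_{x_l}.
\]
The second relation holds because $x_{i+1}$ can be appended to every path ending with $x_i$. The third holds because every path ending with $x_l$ is complete. Given $s\in[0,m(\pi))$, take the last $i$ with $\delta(x_i)\leq s$. These relations give $s\in I_{x_i}$.

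\medskip\noindent
\emph{The types.} For each $s\in[0,m(\pi))$, the set $X_s=\{x:s\in I_x\}$ thus meets every $U(\cJ)$. By Lemma \ref{peel}, it contains some $a(s)\in\cA^*$. Choose $a(s)$ to depend only on $X_s$, so that it is a step function of $s$, and let $\tau_a$ be the length of $\{s\in[0,m(\pi)):a(s)=a\}$. Then $\sum\tau_a=m(\pi)$. A patch $x$ belongs to $a(s)$ only if $s\in I_x$, so $\sum\tau_aa\leq\pi$. Hence $\rho(\pi)\geq m(\pi)$, and \eqref{weak} gives equality.\qed

\subsubsection*{Proof of part (b) and of the last assertion}

Let $y^*\in\R^n_{++}$ lie on $B_1,B_2,B_3$ and on no other budget, with $p_1,p_2,p_3$ linearly independent. For $j\leq3$, choose $z_j$ with $p_j\cdot z_j=0$ and $p_k\cdot z_j=1$ for the other two indices $k\leq3$. For small $\varepsilon>0$, the bundles $y_j^\pm=y^*\pm\varepsilon z_j$ belong to $B_j$ and lie on the same side as $y^*$ of every $B_k$ with $k\geq4$. Among the first three budgets, $y_j^+$ is above the other two and $y_j^-$ is below them. Give each of these bundles probability $1/2$.

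Next choose $d\in\R^n_{++}$ near $y^*$ so that the numbers $p_k\cdot d$ are distinct and preserve all strict inequalities among the numbers $p_k\cdot y^*$. On each $B_k$ with $k\geq4$, put probability one on $d/(p_k\cdot d)$.

Fix $\cJ$, and let $k$ minimize $p_k\cdot d$ over $\cJ$. If $k\geq4$, the choice from $B_k$ is undominated in $\cJ$ by \eqref{ray}. If $k\leq3$, then $y^*$, and with it every $y_j^\pm$, is above each $B_l$ with $l\in\cJ$ and $l\geq4$. In that case, either $\cJ\cap\{1,2,3\}=\{k\}$ and both $y_k^\pm$ are undominated in $\cJ$, or at least two of the $y_j^+$ are undominated in $\cJ$. So $\xi^\cJ\cdot\pi\geq1$ in all cases.

A type with positive weight in \eqref{rho} uses only patches of positive probability. By SARP it contains at most one of the patches of the $y_j^-$, and hence at least two of the patches of the $y_j^+$. The latter have total probability $3/2$, so $2\rho(\pi)\leq3/2$.

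Finally, part (a) applies whenever $\min\{n,J\}\leq2$. If $n,J\geq3$, let $e_j$ be the $j$th unit vector, and take $p_j=(\one+e_j)/(n+1)$ for $j\leq3$ and $p_k=k\one$ for $k\geq4$. Part (b) then applies with $y^*=\one$.\qed

\section{Duality and a corrected characterization}

\subsection{The maximal weight on rational types for arbitrary prices}

Undominated patches still yield a characterization in general, provided that several subfamilies are allowed to enter one inequality. A \emph{capacity} is a function $\phi$ on the subsets of $[J]$ that is nondecreasing under inclusion, with $\phi(\emptyset)=0$ and $\phi([J])=1$. For a capacity $\phi$ and a patch $x$, define
\begin{equation}\label{xiphi}
\xi^\phi_x=\max\big\{\phi(\cJ)-\phi(\cJ\setminus\{j(x)\}):\ x\in U(\cJ)\big\}.
\end{equation}
The maximum is over a nonempty set, since $x\in U(\{j(x)\})$, and it is nonnegative.

\begin{theorem}\label{cap}
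For any $n$ and $J$, and any budgets and demand system as in Section 2,
\[
\rho(\pi)=\min\{\xi^\phi\cdot\pi:\ \phi\text{ is a capacity}\}.
\]
In particular, $\pi$ is rationalizable if and only if $\xi^\phi\cdot\pi\geq1$ for every capacity $\phi$.
\end{theorem}

The rows of $\Xi$ are special cases. Fix a nonempty $\cK\subset[J]$, and let $\phi(\cJ)$ be $1$ if $\cK\subset\cJ$ and $0$ otherwise. The difference in \eqref{xiphi} is $1$ exactly when $j(x)\in\cK\subset\cJ$. A patch is undominated in some such $\cJ$ exactly when it is undominated in $\cK$. Hence $\xi^\phi=\xi^\cK$. Theorem \ref{scope}(a) says that these capacities suffice when prices span at most two dimensions.

Unlike \eqref{C1}, Theorem \ref{cap} is not an explicit finite list of inequalities, and writing down a capacity can take exponentially many numbers. The next result shows that this loss of simplicity has a cause.

\begin{theorem}\label{hard}
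Let $n=3$, and let the number of budgets vary.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, there are budgets and a demand system with $\Xi\pi\geq\one$ and $\rho(\pi)<\varepsilon$.
\item[(b)] Given prices and finitely supported demand distributions, all specified by rational numbers, deciding rationalizability is NP-hard, even among systems with $\Xi\pi\geq\one$.
\end{itemize}
\end{theorem}

A subfamily with $\xi^\cJ\cdot\pi<1$ is a short certificate of non-rationalizability that can be checked in polynomial time. The proof of (b) reduces graph 3-colorability to rationalizability. So if every non-rationalizable three-good system had some certificate of polynomial size that could be checked in polynomial time, then non-3-colorable graphs would have one too, and $\mathrm{NP}=\mathrm{coNP}$ would follow.

\subsection{A numerical example}

\begin{example}
Return to the first demand system of Example \ref{counter}, and let $\phi(\cJ)=\max\{|\cJ|-1,0\}/2$. Then $\xi_x^\phi=1/2$ if $x$ is above at least one other budget, and $\xi_x^\phi=0$ otherwise. The inequality $\xi^\phi\cdot\pi\geq1$ is equivalent to \eqref{clique}, and here $\xi^\phi\cdot\pi=3/4$. The three types that choose one $y_j^-$ and the two bundles $y_k^+$ with $k\neq j$ are rationalizable. Weight $1/4$ on each is feasible in \eqref{rho}. So $\rho(\pi)=3/4$, whereas \eqref{C2} would give $1$.
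\end{example}

\subsection{Proofs}

\subsubsection*{Proof of Theorem \ref{cap}}

Let $\phi$ be a capacity and let $a\in\cA^*$. Apply Lemma \ref{peel}(iii) to $X=a$, and put $\cJ_i=\{j_i,\dots,j_J\}$ and $\cJ_{J+1}=\emptyset$. Then
\[
\xi^\phi\cdot a\geq\sum_{i=1}^J\big(\phi(\cJ_i)-\phi(\cJ_{i+1})\big)=1 .
\]
Since $\xi^\phi\geq0$, multiplying the constraint in \eqref{rho} by $\xi^\phi$ gives $\rho(\pi)\leq\xi^\phi\cdot\pi$.

Conversely, the program \eqref{rho} is feasible and bounded. By linear programming duality, there is $w\geq0$ with $w\cdot\pi=\rho(\pi)$ and $w\cdot a\geq1$ for all $a\in\cA^*$. Let $\psi(\cJ)$ be the least total $w$-weight of a selection of one patch from each budget in $\cJ$ on which $\succ^R$ has no cycle. Such selections exist because $\cA^*\neq\emptyset$. We have $\psi(\emptyset)=0$ and $\psi([J])\geq1$. Also $\psi$ is nondecreasing, because deleting a patch neither creates a cycle nor raises the weight.

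Let $x\in U(\cJ)$. Adding $x$ to a cycle-free selection for $\cJ\setminus\{j(x)\}$ creates no cycle, since no selected patch is revealed preferred to $x$. Therefore
\[
\psi(\cJ)-\psi(\cJ\setminus\{j(x)\})\leq w_x .
\]
So the capacity $\phi=\psi/\psi([J])$ satisfies $\xi^\phi\leq w$, and $\xi^\phi\cdot\pi\leq\rho(\pi)$.\qed

\subsubsection*{Proof of Theorem \ref{hard}}

Both parts rest on one construction, which is given in the Appendix.

\begin{lemma}\label{gadget}
Let $V=\{1,\dots,N\}$, let $k\geq2$, and let $E$ be a nonempty family of $k$-element subsets of $V$. One can construct in polynomial time three-good budgets $B_v$ $(v\in V)$ and $B_e$ $(e\in E)$, and a finitely supported demand system, all specified by rational numbers, with the following properties.
\begin{itemize}
\item[(i)] On $B_v$, two patches $x_v^+$ and $x_v^-$ have probabilities $1/k$ and $1-1/k$. On $B_e$, $k$ patches $x_{e,v}$ $(v\in e)$ have probability $1/k$ each.
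\item[(ii)] A type $a$ made of these patches is rationalizable if and only if $x_{e,v}\in a$ always implies $x_v^+\in a$.
\item[(iii)] $\Xi\pi\geq\one$.
\end{itemize}
\end{lemma}

Write $C(a)=\{v:x_v^+\in a\}$. By (i) and (ii), if $a$ has positive weight in \eqref{rho}, then $C(a)$ meets every $e\in E$.

For part (a), take $N=2k$ and let $E$ consist of all $k$-element subsets. A set that meets all of them has at least $k+1$ elements. The patches $x_v^+$ have total probability $2$, so $\rho(\pi)\leq2/(k+1)$. Now take $k$ large.

For part (b), recall that deciding whether the vertices of a graph have a proper coloring with three colors is NP-complete (Garey, Johnson and Stockmeyer, 1976). Given a graph $G$ with at least one vertex, let $V$ consist of the pairs $(z,c)$, where $z$ is a vertex or an edge of $G$ and $c\in\{0,1,2\}$. Let $k=3$, and let $E$ consist of the triples
\begin{align*}
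&\{(u,0),(u,1),(u,2)\}&&\text{for each vertex }u,\\
&\{(u,c),(u',c),(g,c)\}&&\text{for each edge }g=uu'\text{ and each }c.
\end{align*}
It suffices to show that the resulting $\pi$ is rationalizable if and only if $G$ is 3-colorable.

Suppose that $\pi$ is a mixture of rationalizable types. For each $e\in E$, the number $|C(a)\cap e|$ is at least $1$ for every type of positive weight, and its mean is $3\cdot\frac13=1$. So it equals $1$ for all these types. Fix one of them, and give each vertex $u$ the unique color $c$ with $(u,c)\in C(a)$. The triples of the second kind ensure that adjacent vertices get different colors.

Conversely, let $\chi$ be a proper coloring. Extend it by giving each edge the color absent from its two ends. The sets $C_i=\{(z,c):c\equiv\chi(z)+i \pmod 3\}$, $i=0,1,2$, partition $V$, and each meets every $e\in E$ exactly once. Let $a_i$ choose $x_v^+$ for $v\in C_i$ and $x_v^-$ for $v\notin C_i$, and let it choose from $B_e$ the patch $x_{e,v}$ with $v\in e\cap C_i$. By (ii) each $a_i$ is rationalizable, and by (i) $\pi=(a_0+a_1+a_2)/3$.\qed

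\section{Conclusion}

The condition $\Xi\pi\geq\one$ is necessary for a RUM, and $m(\pi)$ is an upper bound on the rational share of the population. A rejection by Koida and Shirai's test is therefore always valid. When prices span at most two dimensions, the test and the bound are exact, because the undominated patches form paths. With three goods this can fail from three budgets on, and exactness is restored by passing from subfamilies to capacities.

The two parts of Theorem \ref{scope} settle every pair $(n,J)$, but they do not classify every individual family of prices. I leave open which other families make \eqref{C1} true.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{gadget}}

Put $d(s)=(1,s,s^2)$ and $p=(2N+1)(1,1,1)$. Number the members of $E$, and for the $i$th member $e$ put
\[
\eta_e=\frac{i}{9(|E|+1)\,p\cdot d(N+1)} .
\]
Define
\[
p_v=p+(v^2,-2v,1)\quad(v\in V),\qquad p_e=(1+\eta_e)\,p\quad(e\in E).
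\]
These vectors are distinct and strictly positive. For $1\leq s\leq N+1$,
\[
(p_v-p)\cdot d(s)=(s-v)^2,\qquad 0<(p_e-p)\cdot d(s)<\tfrac19 .
\]
At $s=v$, the first expression is $0$ for $v$ and at least $1$ for every other element of $V$. At $s=v+\frac13$, it is $\frac19$ for $v$ and at least $\frac49$ for every other element. By \eqref{ray}, the following holds.
\begin{itemize}
\item The point of $B_v$ on the ray through $d(v)$ is above every other budget. Call its patch $x_v^+$.
\item The point of $B_v$ on the ray through $d(v+\frac13)$ is below every $B_e$ with $e\in E$, and above every $B_{v'}$ with $v'\in V\setminus\{v\}$. Call its patch $x_v^-$.
\item For $v\in e$, the point of $B_e$ on the ray through $d(v)$ is below $B_v$ and below every $B_{e'}$ with $\eta_{e'}<\eta_e$. It is above all the other budgets. Call its patch $x_{e,v}$.
\end{itemize}
These points avoid the intersections and lie in distinct patches. Give them the probabilities in (i). All the numbers involved are rational and computable in polynomial time.

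For (ii), a type containing both $x_{e,v}$ and $x_v^-$ has the cycle $x_{e,v}\succ^Rx_v^-\succ^Rx_{e,v}$. Suppose that a type contains no such pair. List first the budgets $B_v$ where it chooses $x_v^+$, then the budgets $B_e$ in increasing order of $\eta_e$, and then the remaining budgets. Each chosen patch lies below only budgets listed earlier, so there is no cycle.

For (iii), fix a nonempty $\cJ\subset V\cup E$. If $\cJ\subset V$, then both $x_v^+$ and $x_v^-$ are undominated in $\cJ$ for any $v\in\cJ$. Otherwise, let $e$ be the member of $\cJ\cap E$ with the least $\eta_e$. For each $v\in e$, the patch $x_v^+$ is undominated in $\cJ$ if $v\in\cJ$, and the patch $x_{e,v}$ is undominated in $\cJ$ if $v\notin\cJ$. This gives $k$ undominated patches of probability $1/k$ each. In both cases $\xi^\cJ\cdot\pi\geq1$.\qed

\end{document}
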